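# The Smallest Fractal Dimension in PAC-Bayesian Bounds on Random Sets: Heavy Tails and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds on random sets control the worst generalization error along a trajectory by its fractal dimension and an information term, which may be infinite. Any larger set can be used in place of the trajectory. We therefore ask for the smallest dimension of a random set that contains the output of the algorithm and has a finite information term.

For a single hypothesis, the answer is a mutual information dimension. For gradient flow in $\mathbb R^d$ with $\alpha$-stable noise and $1<\alpha<2$, the answer is $\alpha$: one data-independent random set of dimension $\alpha$ contains the trajectory, whatever the data. For $\alpha\le 1$ and a linear loss, we construct a set of dimension $d-(d-1)\alpha$ and prove that it is optimal if $d\le3$ or $\alpha\ge1-1/(d-1)$. In the remaining cases it is optimal under the Kakeya conjecture, and from a fixed initialization it is unconditionally within $\alpha$ of optimal. In this model, the usable dimension is smallest for Cauchy noise.

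## 1. Introduction

A learning algorithm receives a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$ and seeks a parameter $w\in\mathbb R^d$ with small population risk, while only observing the empirical risk. For a loss $\ell$, these two quantities are
$$\mathcal R(w):=\int\ell(w,z)\,d\mu_z(z),\qquad \widehat{\mathcal R}_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i).$$
An iterative algorithm visits a whole data-dependent set $\mathcal W$. To cover every stopping rule at once, one bounds
$$G_S(\mathcal W):=\sup_{w\in\mathcal W}\big(\mathcal R(w)-\widehat{\mathcal R}_S(w)\big).$$

Dupuis et al. (2024) regard $\mathcal W$ as a draw from a posterior $\rho_S$ on sets, which they compare with a data-independent prior $\pi$. Informally, they prove that, with probability $1-\zeta$,
$$G_S(\mathcal W)\lesssim\sqrt{\frac{\overline{\dim}_B(\mathcal W)\log n+\log\frac{d\rho_S}{d\pi}(\mathcal W)+\log(1/\zeta)}{n}},\tag{1}$$
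where $\overline{\dim}_B$ is the upper box-counting dimension. This dimension can be far below $d$, but (1) says nothing unless $\rho_S\ll\pi$.

Since $G_S$ is monotone, (1) may be applied to any random set containing $\mathcal W$. The set $\mathcal W$ itself has the lowest dimension but may admit no prior. A large ball admits a prior but has dimension $d$. This leads to our question:

> *What is the smallest dimension of a random set that contains $\mathcal W$ and has a finite information term?*

We call this number the *envelope dimension* and denote it by $\mathsf D(\mathcal W)$. It is the best dimension that can appear in a finite bound of the form (1).

### 1.1 Motivation

#### 1.1.1 The information term in fractal bounds

The bounds of Şimşekli et al. (2020), Camuto et al. (2021), Hodgkinson et al. (2022) and Dupuis et al. (2023) all pair a dimension with a measure of dependence on the data. Leroux et al. (2026) survey this literature.

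Several works avoid the dependence term by changing the bound. Sachs et al. (2023) use the outputs of the algorithm on many resampled datasets. Tuci et al. (2025) assume a stability parameter $\beta_n$ and obtain the rate $\beta_n^{1/3}$. Closest in spirit to our question, Sefidgaran et al. (2022) derive dimension bounds for a single output from rate-distortion theory. To our knowledge, the least dimension compatible with a finite information term has not been studied.

#### 1.1.2 Heavy-tailed dynamics

The model that motivated fractal bounds is
$$dW_t=-\nabla\widehat{\mathcal R}_S(W_t)\,dt+dX_t,\qquad W_0=w_0,\qquad \mathcal W:=\overline{\{W_t:0\le t\le1\}},\tag{2}$$
where $X$ is an isotropic $\alpha$-stable process. The range of $X$ has dimension $\alpha$, which suggests that heavier tails help generalization (Şimşekli et al., 2020).

For Brownian noise, Dupuis et al. (2024) control the information term through Girsanov's theorem. This method fails for $\alpha<2$. Subtracting the jumps from a path reveals its drift, so different constant drifts give mutually singular path laws.

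Other approaches bound the error of one iterate (Raj et al., 2023; Dupuis and Şimşekli, 2024), or pay for the distance to the population dynamics (Dupuis and Viallard, 2023). They do not tell us whether (1) can be used with dimension $\alpha$.

### 1.2 Contributions and Overview of Main Results

1. For a single output, we identify the envelope dimension with a mutual dimension (Theorem 5). For a basic instance of SGD, it is the *codimension* of the invariant measure.
2. For $1<\alpha<2$, we build one random compact set of dimension $\alpha$ that contains the trajectory (2) for every dataset and every smooth $L$-Lipschitz loss (Theorem 6). Thus (1) holds with dimension $\alpha$ and an information term equal to zero.
3. For $\alpha\le1$ and a linear loss, we build an envelope of dimension $d-(d-1)\alpha$ and prove lower bounds (Theorem 8 and Proposition 9). Optimality for all $\alpha$ follows from the Kakeya conjecture. Conversely, with a random initialization, it implies the box-counting form of that conjecture (Proposition 10).

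| Output | Its own dimension | Envelope dimension |
|---|---|---|
| One hypothesis | $0$ | mutual dimension |
| Trajectory, $1<\alpha<2$, smooth Lipschitz loss | $\alpha$ | $\alpha$ |
| Trajectory, $\alpha\le1$, linear loss | $1$ | $d-(d-1)\alpha$ |

*Table 1: Summary of the results. The last lower bound is conditional on the Kakeya conjecture when $d\ge4$ and $\alpha<1-1/(d-1)$.*

### 1.3 Organization of the paper

Section 2 contains background. Section 3 defines envelopes and treats single hypotheses. Sections 4 and 5 treat the cases $\alpha>1$ and $\alpha\le1$. Appendix A collects standard tools, and Appendix B contains the remaining proofs.

## 2. Preliminaries

### 2.1 Notations

Throughout, $d\ge2$. We write $N_\delta(H)$ for the least number of closed $\delta$-balls covering $H$, so that
$$\overline{\dim}_B(H)=\limsup_{\delta\to0}\frac{\log N_\delta(H)}{\log(1/\delta)}.$$
Lebesgue measure is denoted $\operatorname{vol}$. The half-open dyadic cube of side $2^{-k}$ containing $x$ is $Q_k(x)$, and $k$ is its *generation*. Constants $c,C>0$ may change from line to line.

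In (2), $\mathbb E e^{i\langle\xi,X_t\rangle}=e^{-t|\xi|^\alpha}$ with $0<\alpha<2$. The initialization $w_0$ is either fixed or independent of $(S,X)$. Other time horizons and noise levels reduce to (2) by scaling.

### 2.2 PAC-Bayesian bounds on random sets

The precise statement behind (1) is the following covering bound.

**Theorem 1 (Dupuis et al., 2024).** *Let $\ell$ take values in $[0,B]$ and be $L$-Lipschitz in $w$. Let $\rho_S\ll\pi$ be laws of random compact sets. For all $\lambda,\delta>0$, with probability at least $1-\zeta$ over $S$ and $\mathcal W\sim\rho_S$,*
$$G_S(\mathcal W)\le2L\delta+2B\sqrt{\frac{2\log N_\delta(\mathcal W)}n}+\frac{\log\frac{d\rho_S}{d\pi}(\mathcal W)+\log(1/\zeta)}\lambda+\frac{C\lambda B^2}n.$$

### 2.3 Background on Kakeya estimates

An *$\eta$-tube* is a cylinder of length $1$ and radius $\eta$. Let $\kappa_d$ be the least $\kappa\ge0$ with the following property. For all $\lambda,\epsilon>0$, there is $c>0$ such that
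$$\operatorname{vol}\Big(\bigcup_TY(T)\Big)\ge c\,\eta^{\kappa+\epsilon}\sum_T\operatorname{vol}(T)\tag{3}$$
whenever $0<\eta<1$, the $\eta$-tubes $T$ make pairwise angles at least $\eta$, and the measurable sets $Y(T)\subseteq T$ satisfy $\operatorname{vol}(Y(T))\ge\lambda\operatorname{vol}(T)$. The Kakeya conjecture, in its tube form, states that $\kappa_d=0$.

**Theorem 2.** *We have $\kappa_2=0$ (Córdoba, 1977), $\kappa_3=0$ (Wang and Zahl, 2025, Theorem 1.2), and $\kappa_d\le(d-2)/2$ for all $d$ (Wolff, 1995).*

A *Besicovitch set* is a compact set containing a unit segment in every direction. The box-counting form of the conjecture states that every such set has upper box-counting dimension $d$.

## 3. Envelopes of Random Sets

### 3.1 Envelope formalization

**Definition 3 (Envelopes).** An *envelope* of $\mathcal W$ is a random compact set $\mathcal H$, defined jointly with a copy of $(S,\mathcal W)$, such that $\mathcal W\subseteq\mathcal H$ almost surely. It is *admissible* if its conditional law $\rho_S$ given $S$ satisfies $\rho_S\ll\pi$ almost surely, for some prior $\pi$. We set
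$$\mathsf D(\mathcal W):=\inf\big\{\operatorname{ess\,sup}\overline{\dim}_B(\mathcal H):\ \mathcal H\text{ is an admissible envelope of }\mathcal W\big\}.$$

The prior may depend on $\mu_z$, on $n$ and on the algorithm. The next lemma gives one tool for lower bounds and one for upper bounds.

**Lemma 4.**

*(a) If $\mathcal H$ is admissible with prior $\pi$, every event concerning $(S,\mathcal H)$ that is null under $\mu_z^{\otimes n}\otimes\pi$ has probability zero.*

*(b) Let $\mathcal H_1,\mathcal H_2,\dots$ be random compact sets, each independent of $S$. If $\mathcal W\subseteq\mathcal H_J$ for a random index $J$, then $\mathcal H_J$ is admissible.*

*Proof.* Admissibility means that the law of $(S,\mathcal H)$ is absolutely continuous with respect to $\mu_z^{\otimes n}\otimes\pi$. This gives (a). For (b), take $\pi=\sum_j2^{-j}\operatorname{Law}(\mathcal H_j)$. If $F$ is null for the product measure, then $\mathbb P((S,\mathcal H_J)\in F)\le\sum_j\mathbb P((S,\mathcal H_j)\in F)=0$. ∎

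### 3.2 Warm-up: a single hypothesis

Let $\mathcal W=\{w\}$. Write $\nu_S$ for the law of $w$ given $S$, and $\nu$ for its marginal law. Define the random variable
$$\Delta:=\limsup_{k\to\infty}\frac1k\log_2\frac{\nu_S(Q_k(w))}{\nu(Q_k(w))}.$$
It measures the information about $S$ revealed by each additional bit of precision on $w$. It is a Shannon analogue of the mutual dimension of Case and Lutz (2015).

**Theorem 5.** *Every admissible envelope of $\{w\}$ satisfies $\overline{\dim}_B(\mathcal H)\ge\Delta$ almost surely. For every $\epsilon>0$, some admissible envelope satisfies $\overline{\dim}_B(\mathcal H)\le\Delta+\epsilon$ almost surely. Hence $\mathsf D(\{w\})=\operatorname{ess\,sup}\Delta$.*

The statement is in the spirit of the point-to-set principle of Lutz and Lutz (2018). The construction uses exponential races, as in Li and El Gamal (2018), at a sequence of scales.

**Example 1 (SGD).** Suppose that $\nu$ has a density. By Lebesgue's differentiation theorem,
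$$\Delta=d-\liminf_{k\to\infty}\frac{-\log_2\nu_S(Q_k(w))}{k},$$
which is the local codimension of $\nu_S$. For instance, take $\ell(w,z)=|w-z|^2/2$, where $\mu_z$ has a density. The stationary iterate of SGD with step size $h\in(0,1)$ is $w=h\sum_{k\ge0}(1-h)^kz_{i_k}$, and it has a density. The support of $\nu_S$ is covered by $n^k$ balls of radius $O((1-h)^k)$. Therefore
$$\mathsf D(\{w\})\ge d-\frac{\log n}{\log(1/(1-h))}.$$
Here a lower-dimensional invariant measure requires a higher-dimensional envelope.

**Example 2 (Two points).** Let $\mathcal W=\{w_0,w_0+b_S\}$, where $w_0$ is Gaussian and $b_S$ is a function of $S$ that has a density. Each point has $\Delta=0$. However, $b_S\in\mathcal H-\mathcal H$, so Lemma 4(a) forces $\operatorname{vol}(\mathcal H-\mathcal H)>0$. It follows that $\mathsf D(\mathcal W)\ge d/2$. Trajectories therefore cannot be treated one point at a time.

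## 4. A Data-Independent Envelope for $\alpha>1$

**Assumption 1.** For every $z$, the function $\ell(\cdot,z)$ has a Lipschitz gradient, and $|\nabla\ell|\le L$.

**Theorem 6.** *Let $1<\alpha<2$ and $L>0$. There is a random compact set $\mathcal H$ with the following properties.*

*(i) For all $\delta\in(0,1]$, we have $\mathbb E N_\delta(\mathcal H)\le e^{C(1+L)}\delta^{-\alpha}$, where $C=C(d,\alpha)$.*

*(ii) For every Lipschitz vector field $b$ with $|b|\le L$, the same probability space carries a process with the law of the solution of $dW_t=b(W_t)dt+dX_t$, $W_0=w_0$. Its range on $[0,1]$ lies in $\mathcal H$ almost surely.*

*Under Assumption 1, the trajectory (2) thus has an envelope independent of $S$, and $\mathsf D(\mathcal W)=\alpha$.*

The noise must be allowed to depend on the drift. With a common noise, constant drifts alone would fill a ball at time $1$.

We instead build all paths by repeated bisection of time. Over an interval of length $t$, the drift changes the density of the midpoint by a factor $1+O(t^{1-1/\alpha})$. A shared list of $1+O(t^{1-1/\alpha})$ candidate midpoints, on average, then serves every drift. These factors have a finite product over dyadic scales because $\alpha>1$. The resulting branching structure is reminiscent of the Brownian net of Sun and Swart (2008).

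The law of $\mathcal H$ depends neither on $S$ nor on $n$, so Theorem 1 applies with $\rho_S=\pi$. A direct argument gives the following form.

**Corollary 7.** *Let $1<\alpha<2$, and let $\ell$ take values in $[0,B]$ and satisfy Assumption 1. With probability at least $1-\zeta$,*
$$G_S(\mathcal W)\le\frac{2L}{\sqrt n}+B\sqrt{\frac{\frac\alpha2\log n+C(1+L)+\log(1/\zeta)}{2n}}.$$

*Proof.* Condition on $\mathcal H$ and apply Hoeffding's inequality at the centers of a minimal $\delta$-cover. This gives $\mathbb P(G_S(\mathcal H)>2L\delta+u)\le\mathbb EN_\delta(\mathcal H)\,e^{-2nu^2/B^2}$. Take $\delta=n^{-1/2}$. ∎

## 5. Heavier Tails and the Kakeya Problem

For $\alpha<1$, the drift dominates the noise at small scales. We study this regime in the simplest model.

**Assumption 2.** We have $\ell(w,z)=-\langle w,z\rangle$, and $\mu_z$ has a density on $\mathbb R^d$.

Then $W_t=w_0+tb_S+X_t$, where $b_S:=\frac1n\sum_iz_i$.

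### 5.1 The envelope dimension

**Theorem 8.** *Let $0<\alpha\le1$, and suppose that Assumption 2 holds.*

*(i) Some admissible envelope satisfies $\overline{\dim}_B(\mathcal H)\le d-(d-1)\alpha$ almost surely.*

*(ii) Every admissible envelope satisfies, almost surely, both*
$$\overline{\dim}_B(\mathcal H)\ge d-(d-1)\alpha-(1-\alpha)\kappa_d\quad\text{and}\quad\overline{\dim}_B(\mathcal H)\ge\min\{2,\ d-(d-1)\alpha\}.$$

*In particular, $\mathsf D(\mathcal W)=d-(d-1)\alpha$ if $d\le3$, if $\alpha\ge1-1/(d-1)$, or if $\kappa_d=0$.*

The exponent has a simple interpretation. At resolution $\delta$, the trajectory consists of about $\delta^{-\alpha}$ parallel tubes of length $\delta^\alpha$ and width $\delta$. Together they require $\delta^{-1}$ balls. Their direction reveals that of $b_S$ up to an angle $\delta^{1-\alpha}$.

An admissible envelope must therefore accommodate about $\delta^{-(d-1)(1-\alpha)}$ directions. Part (i) shows that nothing more is needed. Part (ii) limits what can be saved by overlapping the tubes.

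Theorem 6 also covers the linear loss, by Lemma 4(b) with $L=\lceil|b_S|\rceil$. For $d\in\{2,3\}$, we obtain the complete formula
$$\mathsf D(\mathcal W)=\max\{\alpha,\ d-(d-1)\alpha\},\qquad0<\alpha<2.$$
In every dimension, and without any conjecture, the unique minimum of $\mathsf D(\mathcal W)$ is at $\alpha=1$. Raj et al. (2023) observed a different non-monotonicity in $\alpha$, for the stability of least squares.

Our lower bounds concern what (1) can certify, rather than the generalization error itself. The proof of (ii) uses only a short initial piece of the path. It therefore also covers bounded smooth losses that are linear near a fixed $w_0$.

### 5.2 Higher dimensions

With a fixed initialization, the conjecture can affect the answer by at most $\alpha$. The growth with $d$ also holds for general losses.

**Proposition 9.** *Let $\alpha<1$, and let $w_0$ be fixed. Under Assumption 2,*
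$$d(1-\alpha)\le\mathsf D(\mathcal W)\le d(1-\alpha)+\alpha.$$
*Under Assumption 1, if $\nabla\widehat{\mathcal R}_S(w_0)$ has a density, then $\mathsf D(\mathcal W)\ge d\min\{1-\alpha,1/2\}$.*

With a random initialization, some form of the Kakeya conjecture is unavoidable.

**Proposition 10.** *Suppose that Assumption 2 holds and that $w_0$ has a density. Then $\mathsf D(\mathcal W)\le\alpha+\overline{\dim}_B(K)$ for every Besicovitch set $K\subset\mathbb R^d$. Consequently, if $\mathsf D(\mathcal W)=d-(d-1)\alpha$ for arbitrarily small $\alpha$, every Besicovitch set in $\mathbb R^d$ has upper box-counting dimension $d$.*

## Conclusion

The dimension that a PAC-Bayesian bound on random sets can use is that of an admissible envelope. For stable dynamics with $\alpha>1$, it equals the dimension of the trajectory, and the information term can be removed entirely. For $\alpha<1$, it grows linearly with the ambient dimension, although the trajectory is one-dimensional. Its exact value is then a Kakeya problem.

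**Future work.** Our upper bound for $\alpha\le1$ is proved only for linear losses. For other losses, the curvature of the flow should become visible when $\alpha<1/2$, and the exponent may change. The constant in Theorem 6 depends on $d$. We do not know whether a small nonzero information term can remove this dependence.

## Appendix A. Additional Technical Background

Probability spaces are complete. The events that our envelopes meet a given open set are projections of measurable sets, so they are measurable.

### A.1 Stable processes

We use three classical facts.

- **(F1)** $X_t$ has a smooth positive density $g_t(x)=t^{-d/\alpha}g_1(t^{-1/\alpha}x)$ with $g_1$ bounded. Moreover, $|\nabla g_t|\le c_0t^{-1/\alpha}g_t$ for some $c_0=c_0(d,\alpha)$ (see Bogdan and Jakubowski, 2007).
- **(F2)** $\mathbb P(\sup_{s\le t}|X_s|>r)\le Ctr^{-\alpha}$. By Borel–Cantelli at dyadic times, for each $p<1/\alpha$, almost surely $|X_t|\le t^p$ for all small $t$. The range $X([0,1])$ has upper box-counting dimension $\alpha$.
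- **(F3)** $X_t=\mathsf B_{A_t}$, where $\mathsf B$ is a Brownian motion and $A$ is an independent $(\alpha/2)$-stable subordinator. Almost surely, $A([0,m])$ has box-counting dimension $\alpha/2$. The inverse $\tau(u):=\inf\{s:A_s>u\}$ satisfies $\tau(A_s)=s$ and is locally Hölder of every order below $\alpha/2$ (Hawkes, 1971; Bertoin, 1999).

### A.2 A coupling lemma

The following construction is the rejection coupler of Murdoch and Green (1998).

**Lemma 11.** *Let $0\le\underline q\le\overline q$ be integrable functions on $\mathbb R^d$, with $\int\underline q>0$. There is a finite random list $\mathcal L$ from which, for every probability density $q$ between $\underline q$ and $\overline q$, one can select an entry with law $q$. For every measurable $f\ge0$,*
$$\mathbb E\sum_{z\in\mathcal L}f(z)=\frac{\int f\,\overline q}{\int\underline q}.$$

*Proof.* Draw i.i.d. points $(Z_i,V_i)$ uniformly under the graph of $\overline q$. Let $N$ be the first index with $V_i\le\underline q(Z_i)$, and set $\mathcal L=(Z_1,\dots,Z_N)$. For a given $q$, select the first $Z_i$ with $V_i\le q(Z_i)$. It has law $q$, and its index is at most $N$. Since $\mathbb EN=\int\overline q/\int\underline q$, the formula follows from Wald's identity. ∎

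## Appendix B. Omitted Proofs

### B.1 Proof of Theorem 5

**Lower bound.** Fix rationals $0<s<s'$. Call a cube $Q$ of generation $k$ *heavy* if $\nu_S(Q)>2^{s'k}\nu(Q)$. By Markov's inequality, a given cube is heavy with probability at most $2^{-s'k}$.

Consider the event that $\mathcal H$ meets at most $2^{sk}$ cubes of generation $k$, one of which is heavy. Under $\mu_z^{\otimes n}\otimes\pi$, its probability is at most $2^{(s-s')k}$. By Borel–Cantelli and Lemma 4(a), it almost surely occurs for only finitely many $k$.

Since $w\in\mathcal H$, we get $\Delta\le s'$ on the event $\overline{\dim}_B(\mathcal H)<s$. This proves the lower bound.

Taking for $\mathcal H$ a cube $[-m,m]^d$ with a random integer $m$ shows that $\Delta\le d$. Also $\Delta\ge0$, because $\mathbb P\big(\nu_S(Q_k(w))<k^{-2}\nu(Q_k(w))\big)\le k^{-2}$.

**Upper bound.** Attach independent $\operatorname{Exp}(1)$ variables $E_Q$, independent of $S$, to all cubes of generations $j^2$, $j\ge1$.

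Given $S$, select nested cubes $Q^1\supset Q^2\supset\cdots$ as follows. Start from $Q^0=\mathbb R^d$. Let $Q^j$ minimize $E_Q/\nu_S(Q\mid Q^{j-1})$ over the subcubes $Q$ of $Q^{j-1}$ of generation $j^2$.

The minimizer has law $\nu_S(\cdot\mid Q^{j-1})$, so these cubes define a point $w\sim\nu_S$. The minimal values $M_j$ are i.i.d. $\operatorname{Exp}(1)$, and
$$\prod_{j\le J}E_{Q^j}=\nu_S(Q^J)\prod_{j\le J}M_j.$$
The last product has mean $1$, so it is almost surely at most $J^2$ for all large $J$.

For $s>0$ and an integer $m\ge1$, let $\mathcal H_{s,m}$ be the closure of the set of $x\in[-m,m]^d$ such that
$$\prod_{j\le J}E_{Q_{j^2}(x)}\le m\,2^{sJ^2}\nu(Q_{J^2}(x))\quad\text{for all }J\ge1.\tag{4}$$
This set is independent of $S$. On the event $s>\Delta$, it contains $w$ for some $m$.

It remains to bound its dimension. Put $\lambda=1-1/J$. Markov's inequality for the negative moment of order $\lambda$ shows that a product of $J$ independent exponentials is at most $y$ with probability at most $y^\lambda\Gamma(1/J)^J\le y^\lambda J^J$.

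The cube $[-m,m]^d$ meets at most $N=(2m+1)^d2^{dJ^2}$ cubes of generation $J^2$. By Hölder's inequality, the expected number of them satisfying the $J$-th inequality in (4) is at most
$$J^Jm\,2^{sJ^2}\sum_Q\nu(Q)^\lambda\le J^Jm\,2^{sJ^2}N^{1/J}=2^{sJ^2+o(J^2)}.$$
Since $(J+1)^2/J^2\to1$, Borel–Cantelli gives $\overline{\dim}_B(\mathcal H_{s,m})\le s$ almost surely.

Choose $s\in\epsilon\mathbb N$ with $\Delta<s\le\Delta+\epsilon$, then the least $m$ with $w\in\mathcal H_{s,m}$. Lemma 4(b) completes the proof. ∎

### B.2 Proof of Theorem 6

We condition on $w_0$. Put $\gamma=1-1/\alpha>0$ and $a=c_0L/\gamma$. The following comparison is a special case of the estimates of Bogdan and Jakubowski (2007). We include a proof with the explicit rate that we need.

**Lemma 12.** *For $b$ as in Theorem 6, the solution has transition densities $g_t^b$ such that*
$$e^{-at^\gamma}g_t(y-x)\le g_t^b(x,y)\le e^{at^\gamma}g_t(y-x).$$

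*Proof.* Let $f\ge0$ be smooth, compactly supported and nonzero. Let $P_t$ be the semigroup of $X$, and set $\phi(s)=\mathbb E_x[P_{t-s}f(W_s)]$. Itô's formula and (F1) give, for $s<t$,
$$|\phi'(s)|=\big|\mathbb E_x\langle b(W_s),\nabla P_{t-s}f(W_s)\rangle\big|\le c_0L(t-s)^{-1/\alpha}\phi(s).$$
Integrating yields $e^{-at^\gamma}P_tf(x)\le\mathbb E_xf(W_t)\le e^{at^\gamma}P_tf(x)$. Hence the densities exist and can be chosen to satisfy the bounds everywhere. ∎

**Step 1: construction.** For $k\ge1$, define the midpoint density
$$q_k^b(z\mid x,y)\propto g^b_{2^{-k}}(x,z)\,g^b_{2^{-k}}(z,y),$$
and let $q_0^b=g_1^b(w_0,\cdot)$. Set $\epsilon_k=4a2^{-k\gamma}$. Applying Lemma 12 to the product and to its normalization gives
$$e^{-\epsilon_k}q_k^0\le q_k^b\le e^{\epsilon_k}q_k^0.\tag{5}$$
A list drawn by Lemma 11 with these bounds has intensity $e^{2\epsilon_k}q_k^0$. Put $\Lambda=\exp(2\sum_{k\ge0}\epsilon_k)\le e^{CL}$.

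A *node* of level $k$ is a triple $(I,x,y)$, where $I$ is a dyadic time interval of length $2^{-k}$. First draw one list with the bounds (5) for $k=0$. Each entry $y$ creates a node $([0,1],w_0,y)$.

Recursively, each node $(I,x,y)$ of level $k-1$ uses fresh randomness to draw a list with bounds $e^{\pm\epsilon_k}q_k^0(\cdot\mid x,y)$. Each entry $z$ creates the nodes $(I_-,x,z)$ and $(I_+,z,y)$, where $I_\pm$ are the halves of $I$. We call $z$ a *point of level $k$*, with *parents* $x$ and $y$. The point $w_0$ and the entries of the first list have level $0$.

Let $\mathcal H$ be the closure of the set of all these points.

**Step 2: containment.** Fix $b$. Select $W_1$ from the first list, with law $q_0^b$. Suppose that the values at the multiples of $2^{-(k-1)}$ have been selected, and with them one node for each interval. From the list of each selected node, select the midpoint with law $q_k^b(\cdot\mid x,y)$.

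These selections are conditionally independent. By the Markov property, the resulting values have the joint law of the solution at dyadic times. By right-continuity, they determine the path and are dense in its range. This proves (ii).

For $b=-\nabla\widehat{\mathcal R}_S$, the densities, and hence the selections, can be chosen measurably in $S$. Drawing the lists independently of $S$ gives the required envelope.

**Step 3: covering numbers.** For a dyadic interval $I=[s,s']$ of length $2^{-k}$, induction on $k$ and the intensity formula give
$$\mathbb E\sum_{\text{nodes }(I,x,y)}f(x,y)=e^{2(\epsilon_0+\dots+\epsilon_k)}\,\mathbb Ef(w_0+X_s,w_0+X_{s'}).\tag{6}$$
In particular, the expected number of points of level at most $k$ is at most $1+\Lambda2^k$.

Fix $k$, and set $r_j=2^{-k/\alpha}2^{-(j-k)/(4\alpha)}$ for $j>k$. Call a point of level $j$ *isolated* if it is farther than $r_j$ from both parents. By (6), the intensity formula, independence of increments and (F2), the expected number of isolated points of level $j$ is at most
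$$\Lambda2^{j-1}\,\mathbb P(|X_{2^{-j}}|>r_j)^2\le C\Lambda2^{-j}r_j^{-2\alpha}=C\Lambda2^k2^{-(j-k)/2}.$$

Mark all isolated points and all points of level at most $k$. Their expected number is at most $C\Lambda2^k$. An unmarked point of level $j$ lies within $r_j$ of a point of smaller level. Iterating, every point lies within $\sum_{j>k}r_j=C2^{-k/\alpha}$ of a marked point. Thus $\mathcal H$ is compact, and (i) follows.

**Step 4: dimension.** Property (i) and Borel–Cantelli give $\overline{\dim}_B(\mathcal H)\le\alpha$.

Conversely, $W_t-W_s$ has a density bounded by $C|t-s|^{-d/\alpha}$. Hence, for $0<\beta<\alpha$,
$$\mathbb E\int_0^1\!\!\int_0^1|W_t-W_s|^{-\beta}\,ds\,dt\le C\int_0^1\!\!\int_0^1|t-s|^{-\beta/\alpha}\,ds\,dt<\infty.$$
By the energy criterion (Falconer, 2014), $\mathcal W$ has Hausdorff dimension at least $\alpha$. Therefore $\mathsf D(\mathcal W)=\alpha$. ∎

### B.3 Proof of Theorem 8(i)

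**Step 1: reduction to a Gaussian problem.** By translation, take $w_0=0$. By Lemma 4(b), it suffices to build, for each integer $m\ge2$, a data-independent set that serves all drifts $b$ with $1/m\le|b|\le m$.

Write $\theta=b/|b|$ and $\sigma=|b|^{-1/\alpha}$. By self-similarity, the trajectory has the law of the closed range of $s\mapsto s\theta+\sigma X_s$ on $[0,|b|]$. The parameter $v=(\theta,\sigma)$ belongs to the compact set
$$V=\mathbb S^{d-1}\times[m^{-1/\alpha},m^{1/\alpha}].$$

Draw one subordinator $A$ as in (F3), and condition on it. Constants and $o(1)$ terms may now depend on $A$ and $m$. Put $U=A_m$ and $\mathcal A=\overline{A([0,m])}$.

For every $v\in V$, we will construct a process $Y^v$ on $[0,U]$ with the law of $u\mapsto\tau(u)\theta+\sigma\mathsf B_u$. Then $s\mapsto Y^v_{A_s}$ has the law of $s\mapsto s\theta+\sigma X_s$. The envelope will be
$$\mathcal H_m:=\overline{\textstyle\bigcup_{v\in V}Y^v(\mathcal A)}.$$

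**Step 2: partitions.** Divide $[0,U]$ into $2^k$ equal intervals, said to have generation $k$. Define
$$\delta_k=2^{-k/2},\qquad t_k=\delta_k+\max_{[u,u']\text{ of generation }k}\big(\tau(u')-\tau(u)\big),\qquad\eta_k=\min_{j\le k}\frac{\delta_j}{(j+1)^2t_j}.$$
By (F3) and $\alpha\le1$, we have $t_k\le\delta_k^{\alpha-o(1)}$ and $\eta_k\ge\delta_k^{1-\alpha+o(1)}$. Moreover, at most $\delta_k^{-\alpha-o(1)}$ intervals of generation $k$ meet $\mathcal A$.

Using dyadic grids, choose nested partitions $\mathcal P_k$ of $V$ whose cells have diameter at most $\eta_k$ in $\theta$ and at most $(k+1)^{-2}$ in $\sigma$. They can be chosen with
$$|\mathcal P_k|\le C(k+1)^2\eta_k^{1-d}\le\delta_k^{-(d-1)(1-\alpha)-o(1)}.$$
Fix a direction $\theta_P$ in each cell $P$.

**Step 3: coupling.** We use Lévy's midpoint construction. The process $Y=\tau\theta+\sigma\mathsf B$ is determined by $Y_U$ and by the variables
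$$\xi_I=\frac{2}{\sqrt{u'-u}}\Big(Y_{(u+u')/2}-\frac{Y_u+Y_{u'}}2\Big),\qquad I=[u,u'].$$
All of these are independent. If $I$ has generation $k$, then $\xi_I\sim\mathcal N(c_I\theta,\sigma^2I_d)$, where $c_I$ does not depend on $v$ and $|c_I|\le Ct_k/\delta_k$.

For such an $I$ and for $P\in\mathcal P_k$, let $\underline q$ and $\overline q$ be the infimum and supremum of these Gaussian densities over $v\in P$. Within $P$, the means and standard deviations vary by at most $C(k+1)^{-2}$. Also, $\sigma$ is bounded above and away from zero. With $\psi(z)=\exp(-|z-c_I\theta_P|^2/C)$, the mean value theorem gives
$$\overline q\le C\psi,\qquad\overline q-\underline q\le C(k+1)^{-2}\psi,\qquad\int\underline q\ge1/C.$$

Draw independent lists $\mathcal L_{I,P}$ by Lemma 11. They satisfy
$$\mathbb E|\mathcal L_{I,P}|\le1+\frac C{(k+1)^2},\qquad\mathbb P\big(\exists z\in\mathcal L_{I,P}:|z-c_I\theta_P|>k\big)\le Ce^{-k^2/C}.\tag{7}$$
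For $Y_U$, draw one further list serving all $v\in V$. Its expected length is finite because $V$ is compact.

For each $v$, select $Y_U^v$ from this list, and select $\xi_I^v$ from $\mathcal L_{I,P}$, where $P$ is the cell containing $v$. This gives $Y^v$ the required law.

**Step 4: a uniform modulus of continuity.** There are $e^{O(k)}$ pairs $(I,P)$ of generation $k$. By (7) and Borel–Cantelli, there is a finite random constant $C'$ such that $|\xi_I^v-c_I\theta|\le C'(k+1)$ for all $v$, all $k$ and all $I$ of generation $k$.

After enlarging $C'$, the midpoint displacements of $Y^v-\tau\theta$ at generation $k$ are therefore at most $C'(k+1)\delta_k$. Its largest increment $\omega_k$ over an interval of generation $k$ satisfies
$$\omega_{k+1}\le\omega_k/2+C'(k+1)\delta_k,$$
so $\omega_k=O((k+1)\delta_k)$. Adding the displacements of later generations shows that its oscillation on each such interval is $O((k+1)\delta_k)$, uniformly in $v$.

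**Step 5: counting.** Fix $I=[u,u']$ of generation $k$ and $P\in\mathcal P_k$. The value $Y_u^v$ is a fixed linear function of $Y_U^v$ and of the $\xi_J^v$, where $J$ runs over the $k$ strict ancestors of $I$.

The partitions are nested, so all $v\in P$ select these variables from the same $k+1$ independent lists. By (7), the expected number of values of $Y_u^v$ for $v\in P$ is at most
$$C\prod_{j\ge0}\big(1+C(j+1)^{-2}\big)<\infty.$$
Consider the triples $(I,P,y)$ of generation $k$, where $I$ meets $\mathcal A$ and $y$ is one of these values. By Markov's inequality and Borel–Cantelli, there are almost surely at most $\delta_k^{-\alpha-(d-1)(1-\alpha)-o(1)}$ of them.

If $v\in P$ and $Y^v_u=y$, then $Y^v(I)$ lies within $O((k+1)\delta_k)$ of the segment $y+[0,t_k]\theta_P$. This follows from Step 4 and $\eta_kt_k\le\delta_k$. That neighborhood is covered by $\delta_k^{\alpha-1-o(1)}$ balls of radius $\delta_k$. Therefore
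$$N_{\delta_k}(\mathcal H_m)\le\delta_k^{-1-(d-1)(1-\alpha)-o(1)}.$$
Since $1+(d-1)(1-\alpha)=d-(d-1)\alpha$, the proof is complete. ∎

### B.4 Proof of Theorem 8(ii)

For $\alpha=1$, the claim follows from the energy argument in Step 4 of Appendix B.2. Suppose that $\alpha<1$, and fix $1<p<1/\alpha$.

Let $\Pi_\theta$ be the orthogonal projection onto $\theta^\perp$. A compact set $G$ is an *$M$-needle in direction $\theta$* if its *shadow* $\{\langle x,\theta\rangle:x\in G\}$ has length at least $1/M$ and
$$|\Pi_\theta(x-y)|\le M|\langle x-y,\theta\rangle|^p\quad\text{for all }x,y\in G.\tag{8}$$
Let $\Theta_M(H)$ be the set of directions in which $H$ contains an $M$-needle.

The relation $\theta\in\Theta_M(H)$ is closed in $(\theta,H)$, and hence measurable. Indeed, (8) passes to Hausdorff limits, and length is upper semicontinuous on compact subsets of $\mathbb R$.

**Lemma 13.** *Almost surely, every initial piece of the trajectory contains an $M$-needle in direction $\theta_S=b_S/|b_S|$, for some integer $M$.*

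*Proof.* By (F2) and Fubini's theorem, almost surely almost every $s$ has an $r(s)>0$ such that $|X_{s+u}-X_s|\le u^p$ for $0\le u\le r(s)$.

Choose $r$ small enough that $r^{p-1}\le|b_S|/2$ and that $\{s:r(s)\ge r\}$ has positive measure in the given initial interval. Take a compact subset $F$ of this set with positive measure and diameter at most $r$. For $s,s'\in F$,
$$|\langle W_s-W_{s'},\theta_S\rangle|\ge\tfrac12|b_S||s-s'|,\qquad|\Pi_{\theta_S}(W_s-W_{s'})|\le|s-s'|^p.$$
The path is continuous on $F$, so $W(F)$ is a needle. ∎

The event that $\theta_S\in\Theta_M(\mathcal H)$ while $\Theta_M(\mathcal H)$ has zero surface measure is null under $\mu_z^{\otimes n}\otimes\pi$, because $\theta_S$ has a density. By Lemmas 4(a) and 13, almost surely $\Theta_M(\mathcal H)$ has positive measure for some $M$. The theorem now follows from the next deterministic statement, by letting $p\uparrow1/\alpha$ along a sequence.

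**Proposition 14.** *Let $H$ be compact, suppose that $\Theta_M(H)$ has positive measure, and put $\chi=1-1/p$. Then*
$$\overline{\dim}_B(H)\ge1+\chi(d-1-\kappa_d)\quad\text{and}\quad\overline{\dim}_B(H)\ge\min\{2,\ 1+\chi(d-1)\}.$$

*Proof.* Constants may depend on $H$, $M$ and $p$. For small $\delta$, set $t=\delta^{1/p}$ and $\eta=\delta/t=\delta^\chi$. Choose at least $c\eta^{1-d}$ directions in $\Theta_M(H)$ whose lines make pairwise angles at least $\eta$. Choose a needle $G_\theta\subseteq H$ for each of them.

*First bound.* Divide $\mathbb R$ into intervals of length $t$. The shadow of $G_\theta$ lies in a fixed bounded interval and has length at least $1/M$. Hence it fills a proportion at least $c$ of at least $c/t$ of these intervals.

For each such interval $J$, choose $x_0\in G_\theta$ with $\langle x_0,\theta\rangle\in J$, and define
$$T=\{x:\langle x,\theta\rangle\in J,\ |\Pi_\theta(x-x_0)|\le\delta\}.$$
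Let $Y(T)$ be the part of $T$ lying over the shadow. Then $\operatorname{vol}(Y(T))\ge c\operatorname{vol}(T)$. By (8), $Y(T)$ lies within $(M+1)\delta$ of $H$.

Assign each tube to the cube containing its center, in a grid of side $t$. A cube receives a bounded number of tubes of each direction, of which we keep one. At least $c\eta^{1-d}/t$ tubes remain.

After rescaling by $1/t$, inequality (3) applies to the tubes of each cube. The unions associated with different cubes have bounded overlap. Summing over cubes gives
$$\delta^dN_\delta(H)\ge c\,\eta^{\kappa_d+\epsilon}\cdot\frac{\eta^{1-d}}t\cdot t\delta^{d-1}.$$
Since $\epsilon>0$ is arbitrary, the first bound follows.

*Second bound.* We adapt the $L^2$ argument of Córdoba (1977). Let
$$E_\theta=\{x+y:\ x\in G_\theta,\ y\perp\theta,\ |y|\le\delta\}.$$
By (8), each nonempty cross-section of $E_\theta$ perpendicular to $\theta$ is a single disc of radius $\delta$. Thus $\operatorname{vol}(E_\theta)\asymp\delta^{d-1}$.

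Consider two chosen directions whose lines make an angle $\varphi\ge\eta$. Suppose that $x,y\in E_\theta\cap E_{\theta'}$, and put $r=|x-y|$. The vector $x-y$ lies within $2\delta+Mr^p$ of both lines. Hence $r\sin(\varphi/2)\le2\delta+Mr^p$, so that
$$r\le C\delta/\varphi\qquad\text{or}\qquad r\ge r_\varphi:=c\varphi^{1/(p-1)}.$$
We may assume $r_\varphi\le1$. Note that $r_\varphi\ge ct$, which exceeds $4\delta$ for small $\delta$.

Cut space into slabs perpendicular to $\theta$, of width $r_\varphi/(2M+2)$. Within one slab, $E_\theta$ has diameter at most $r_\varphi/2+2\delta<r_\varphi$. There, $E_\theta\cap E_{\theta'}$ must have diameter at most $C\delta/\varphi$, and hence volume at most $C\delta^d/\varphi$. Only $C/r_\varphi$ slabs meet $E_\theta$, so
$$\operatorname{vol}(E_\theta\cap E_{\theta'})\le C\delta^d\varphi^{-1/\chi}=C\delta^{d-1}(\eta/\varphi)^{1/\chi}.$$

For fixed $\theta$, at most $C2^{j(d-1)}$ chosen directions satisfy $2^j\eta\le\varphi<2^{j+1}\eta$. Therefore
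$$\sum_{\theta'}\operatorname{vol}(E_\theta\cap E_{\theta'})\le C\delta^{d-1}\log(1/\delta)\max\{1,\delta\eta^{1-d}\}.$$
The Cauchy–Schwarz inequality for $\sum_\theta\mathbf 1_{E_\theta}$ now gives
$$C\delta^dN_\delta(H)\ge\operatorname{vol}\Big(\bigcup_\theta E_\theta\Big)\ge\frac{c\,\delta^{d-1}\min\{\eta^{1-d},\delta^{-1}\}}{\log(1/\delta)}.$$
This proves the second bound. ∎

### B.5 Proof of Proposition 9

The upper bound is Theorem 8(i). For the lower bounds, put $b_S=-\nabla\widehat{\mathcal R}_S(w_0)$. Take $1<p<1/\alpha$ under Assumption 2, and $1<p<\min\{2,1/\alpha\}$ under Assumption 1.

In the first case, $W_t=w_0+tb_S+X_t$. In the second, the same identity holds up to $O(t^2)$, since $|W_s-w_0|=O(s)$ near zero and the drift is Lipschitz. In both cases, (F2) gives $|W_t-w_0-tb_S|\le t^p$ for all small $t$.

Thus, for some integer $m$, the vector $b_S$ belongs to the closed set
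$$F_m(\mathcal H)=\{b:\ \operatorname{dist}(w_0+tb,\mathcal H)\le t^p\text{ for all }0<t\le1/m\}.$$
Since $b_S$ has a density, Lemma 4(a) shows that almost surely $\operatorname{vol}(F_m(\mathcal H))>0$ for some $m$.

For $t\le1/m$, the $t^p$-neighborhood of $\mathcal H$ contains $w_0+tF_m(\mathcal H)$. Hence $N_{t^p}(\mathcal H)\ge ct^{d-pd}$, and $\overline{\dim}_B(\mathcal H)\ge d(1-1/p)$. Let $p$ increase to its upper limit. ∎

### B.6 Proof of Proposition 10

Choose a Borel map $\theta\mapsto x_\theta$ with $x_\theta+[0,1]\theta\subseteq K$. Put $m=\lceil|b_S|\rceil$ and $\theta_S=b_S/|b_S|$. The set
$$\mathcal H=(w_0-mx_{\theta_S})+mK+\overline{X([0,1])}$$
contains $\mathcal W$. By (F2), its upper box-counting dimension is at most $\overline{\dim}_B(K)+\alpha$.

Given $S$, the first summand has a density and is independent of $X$. Hence $\mathcal H$ is admissible for the prior obtained by replacing that summand with an independent Gaussian vector, and $m$ with an independent geometric variable.

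Finally, $d-(d-1)\alpha\le\alpha+\overline{\dim}_B(K)$ means that $\overline{\dim}_B(K)\ge d(1-\alpha)$. Let $\alpha\to0$. ∎
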